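\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\ea}{\epsilon_{\mathrm{app}}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof of Global Convergence for Average Reward\\
Constrained MDPs with a Neural Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satheesh, Barman, Mondal and Aggarwal bound the optimality gap and the
constraint violation of a primal--dual natural actor--critic method, with a
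multi-layer critic of width $m$, by
$\tO(\sqrt{\eb}+\sqrt{\ea}+T^{-1/4}+m^{-1/4})$. We derive their theorem, under
its own hypotheses, from three elementary lemmas. The conclusion is stronger: it
holds for every policy in the class, without the term $T^{-1/4}$ and with
$m^{-1/2}$ in place of $m^{-1/4}$. This proof uses the normalization of their
network. A second proof, for unrestricted policy parameters, works under any
normalization. Both show that the theorem as stated does not certify learning.
We therefore also give a short, self-contained proof of the $T^{-1/4}$ rate for
the usual neural tangent scaling and a corrected advantage estimate.
\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) models an agent that must collect
reward while keeping a second long-run average on the safe side of a threshold.
Large CMDPs are commonly solved by primal--dual actor--critic methods in which
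the critic is a neural network. \citet{sbma} proposed such a method, PDNAC-NC,
for the average reward criterion, and stated a global convergence rate of
$\tO(T^{-1/4})$ up to approximation and finite-width errors.

Their argument follows the errors through the critic, the natural policy gradient
(NPG) estimate, the policy and the multiplier. It takes fourteen lemmas and an
intermediate theorem, and imports estimates from \citet{ke}, \citet{ganesh} and
\citet{xu}. The later analysis of \citet{naskar} keeps these four stages and adds
a layer of randomization. This leads to the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\emph{How much of this machinery does the global
convergence theorem for average reward CMDPs with a neural critic need?}}}
\end{center}

\begin{table}[ht]
\centering\small
\caption{Guarantees for average reward CMDPs with a neural critic. Rates omit
logarithms and approximation errors. The output scale $\kappa$ is defined in
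\eqref{eq:net}.}
\medskip
\begin{tabular}{lllll}
\toprule
Result & Policies covered & $\kappa$ & Rate & Analyzes updates\\
\midrule
\citet{sbma} & iterates & $m^{-1/2}$ & $T^{-1/4}+m^{-1/4}$ & yes\\
\citet{naskar} & iterates of a variant & $m^{-1/2}$ & $T^{-1/2}$ at $m\asymp T$ & yes\\
\textbf{Theorem \ref{thm:main}} & all of $\Theta$ & $m^{-1/2}$ & $m^{-1/2}$ & no\\
Proposition \ref{prop:second} & all of $\Theta=\R^d$ & any & $0$ & no\\
Theorem \ref{thm:ntk} & iterates of a variant & $1$ & $T^{-1/4}+m^{-1/2}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Challenges and Contributions}

The earlier proofs spend most of their length showing that the estimated NPG
direction is close to the true one. We observe that the true direction is already
smaller than the error that the theorem allows. Every function in the linearized
critic class has size $\tO(m^{-1/2})$, so $\sqrt{\ea}$ essentially bounds the
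action-value functions themselves. It then bounds the NPG direction, and hence
the Lagrangian gap. Slater's condition turns this into a bound on the violation.
Sections \ref{sec:critic}--\ref{sec:global} contain the entire proof.

The remaining material is not needed for the theorem. It addresses the concern
that this proof depends on a choice of normalization. Proposition
\ref{prop:second} proves the theorem again, with no reference to the critic, when
the policy parameter ranges over $\R^d$. Theorem \ref{thm:ntk} treats a repaired
formulation in which neither shortcut applies. There a single comparison lemma
handles all three inner recursions.

\section{Related Works}

\textbf{Gradient Domination and CMDPs:} Lemma \ref{lem:gap} is the transferred
approximation argument of \citet{agarwal}, in the gradient domination form of
\citet[Lemma 4.7]{dzl}. Lemma \ref{lem:slater} is the usual consequence of
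Slater's condition and the convexity of occupancy measures
\citep{altman,ding,xu}. The proof of Proposition \ref{prop:second} is a
perturbation argument in the manner of \citet{ekeland}. \citet{mei} give an
example in which an approximation error exceeds the gap of every policy. A recent
preprint \citep{beyond} also examines uniform Fisher non-degeneracy together with
a uniform transferred error. We know it only from excerpts, and claim no priority
for the unconstrained case of Proposition \ref{prop:second}.

\medskip\noindent
\textbf{Neural Critics and Markovian Sampling:} The importance of the output
scale of a wide network is well known \citep{jacot,chizat}. Our contribution is
to note what it implies for this theorem. The appendices combine several known
ideas, each proved here in the form we need: multi-level Monte Carlo (MLMC) for
Markov chains \citep{dorfman,beznosikov}, comparison with the noiseless recursion
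as in the ODE method \citep{borkar}, near-linearity of wide networks \citep{lzb},
the Dirichlet seminorm for temporal difference learning \citep{ollivier,lo,tian},
the orthogonality argument of \citet{cea}, and the primal--dual regret argument
of \citet{ding}.

\section{Formulation}

The setting in this section and the next two is that of \citet{sbma}. The CMDP
has a possibly infinite state space, finitely many actions, a transition kernel
$P$, a reward $r\in[0,1]$ and a cost $c\in[-1,1]$. We write $x=(s,a)$, and $g$
stands for either $r$ or $c$.

\begin{assumption}[Ergodicity]\label{as:erg}
Every stationary policy $\pi$ induces an ergodic chain, with stationary law
$d^\pi$. The mixing times are bounded by some $\tau<\infty$.
\end{assumption}

After $t$ steps, the law of the state is thus within $2^{-\lfloor t/\tau\rfloor}$
of $d^\pi$ in total variation. Let $\nu^\pi(ds,a)=d^\pi(ds)\pi(a|s)$ and
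$J_g^\pi=\E_{\nu^\pi}g$. Let $\pi^*$ maximize $J_r^\pi$ over stationary policies
subject to $J_c^\pi\ge0$, and write $\nu^*$ and $J_g^*$ for its occupancy measure
and values. The learner uses policies $\pi_\theta$ with
$\theta\in\Theta\subseteq\R^d$, whose values are denoted $J_g(\theta)$.

\begin{assumption}[Slater Condition]\label{as:slater}
$J_c(\bar\theta)\ge\delta$ for some $\bar\theta\in\Theta$ and $\delta\in(0,1)$.
\end{assumption}

Let $\E_\theta$ average over a stationary transition $z=(x,x')$ of $\pi_\theta$,
and put $\|f\|_\theta^2=\E_\theta f(x)^2$. The function
$Q_g^\theta(x)=\sum_{t\ge0}\E[g(x_t)-J_g(\theta)\mid x_0=x]$ is bounded by
$O(\tau)$. Let $V_g^\theta(s)=\sum_a\pi_\theta(a|s)Q_g^\theta(s,a)$ and
$A_g^\theta=Q_g^\theta-V_g^\theta$. The Bellman equation reads
$Q_g^\theta(x)=g(x)-J_g(\theta)+\E[V_g^\theta(s')\mid x]$. Under any $\nu^\pi$
the states $s$ and $s'$ have the same law, so integrating it gives
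\begin{equation}\label{eq:pdl}
J_g^\pi-J_g(\theta)=\E_{\nu^\pi}A_g^\theta .
\end{equation}
Write $S_\theta(x)=\nabla_\theta\log\pi_\theta(a|s)$ for the score and
$F(\theta)=\E_\theta S_\theta S_\theta^\top$ for the Fisher matrix. The policy
gradient theorem \citep{sutton} states that $J_g$ is differentiable with
$\nabla J_g(\theta)=\E_\theta[A_g^\theta S_\theta]$.\footnote{For a general state
space, \eqref{eq:pdl} gives $J_g(\theta')-J_g(\theta)=\E_{s\sim
d^{\pi_{\theta'}}}\sum_a(\pi_{\theta'}-\pi_\theta)(a|s)A_g^\theta(s,a)$ for every
bounded $g$. Indicator functions $g$ show that $d^{\pi_{\theta'}}$ is within
$O(\|\theta'-\theta\|)$ of $d^{\pi_\theta}$ in total variation, and the formula
follows from Assumption \ref{as:score}.} For a multiplier $\lambda\ge0$, set
\[
A_\lambda^\theta=A_r^\theta+\lambda A_c^\theta,\qquad
\omega^*_{\theta,\lambda}=F(\theta)^{-1}\E_\theta[A_\lambda^\theta S_\theta],\qquad
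\Gamma_\lambda(\theta)=J_r^*-J_r(\theta)-\lambda J_c(\theta).
\]
We call $\omega^*_{\theta,\lambda}$ the NPG direction and $\Gamma_\lambda$ the
Lagrangian gap.

Each $g$ has its own critic. Given features $\phi(x)\in\R^n$ of norm at most one,
it is the network
\begin{equation}\label{eq:net}
v_0=\phi(x),\qquad v_l=m^{-1/2}\sigma(W_lv_{l-1})\in\R^m\quad(1\le l\le L),\qquad
Q(x;\zeta)=\kappa\,b^\top v_L .
\end{equation}
Both \citet{sbma} and \citet{naskar} take $\kappa=m^{-1/2}$, and so do we unless
we say otherwise. The vector $b$ consists of independent uniform signs and is not
trained. The weights $\zeta=(W_1,\dots,W_L)$ start from $\zeta_0$, which has
independent $\mathcal N(0,1)$ entries.

\begin{assumption}[Smooth Activation]\label{as:act}
$\sigma$ is $L_1$-Lipschitz and $\sigma'$ is $L_2$-Lipschitz.
\end{assumption}

With $D_l=\operatorname{diag}\sigma'(W_lv_{l-1})$, the chain rule gives
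\begin{equation}\label{eq:back}
\nabla_{W_l}Q=\kappa\,m^{-1/2}D_lq_lv_{l-1}^\top,\qquad\text{where}\quad
q_L=b,\quad q_{l-1}=m^{-1/2}W_l^\top D_lq_l .
\end{equation}
Let $\psi(x)=\nabla_\zeta Q(x;\zeta_0)$, and let $\mathcal B_R$ be the ball of
radius $R$ about $\zeta_0$. The linearized class is
\[
\mathcal F_{R,m}=\{\hat Q_u=Q(\cdot\,;\zeta_0)+\psi^\top u:\ \|u\|\le R\}.
\]
We use one fact about random matrices \citep[Corollary 5.35]{vershynin}. An
$m\times m'$ standard Gaussian matrix $W$ satisfies
\begin{equation}\label{eq:gauss}
\Pr\big(\|W\|>\sqrt m+\sqrt{m'}+t\big)\le2e^{-t^2/2}\qquad(t\ge0).
\end{equation}
In particular, $\E\|W\|^2=O(m)$ when $m'=m$.

\section{Algorithm}

We recall PDNAC-NC in order to state the theorem. Its details matter only in the
appendices. Epoch $k=0,\dots,K-1$ runs $\pi_{\theta_k}$, computes estimates
$\eta_g^k$ and $\omega_g^k$, and updates
\[
\theta_{k+1}=\theta_k+\alpha\omega^k,\qquad
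\omega^k=\omega_r^k+\lambda_k\omega_c^k,\qquad
\lambda_{k+1}=\Pi_{[0,2/\delta]}(\lambda_k-\beta\eta_c^k),
\]
where $\Pi$ denotes projection and $\lambda_0=0$. As in \citet{sbma}, the
iterates are understood to lie in $\Theta$, where the policies are defined. The
parameters are
\begin{equation}\label{eq:par}
\alpha=\beta\asymp T^{-1/4},\qquad K\asymp H\asymp T^{1/2},\qquad T_{\max}=T .
\end{equation}

\subsection{Neural Critic Estimation}

Let $\bar f_N$ be the average of $f(z)$ over the next $N$ transitions of the
trajectory, with the action in each $x'$ drawn afresh. Draw a level $j\ge1$ with
probability $2^{-j}$, and set
\[
\ML(f)=\bar f_1+\mathbf 1\{2^j\le T_{\max}\}\,2^j(\bar f_{2^j}-\bar f_{2^{j-1}}).
\]
Starting from $\eta_0=0$ and $\zeta_0$, the critic makes $H$ steps
\begin{align*}
\eta_{h+1}&=\eta_h-\gamma_\xi\,\ML\big(c_\gamma[\eta_h-g(x)]\big),\\
\zeta_{h+1}&=\Pi_{\mathcal B_R}\Big(\zeta_h-\gamma_\xi\,
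\ML\big([Q(x;\zeta_h)-Q(x';\zeta_h)-g(x)+\eta_h]\,\psi(x)\big)\Big).
\end{align*}

\subsection{Natural Policy Gradient Estimation}

Starting from $\omega_0=0$, the actor then makes $H$ steps
\begin{align}
\omega_{h+1}&=\omega_h-\gamma_\omega\,
\ML\big([S_{\theta_k}(x)^\top\omega_h-\hat A(z)]\,S_{\theta_k}(x)\big),\notag\\
\hat A(z)&=g(x)-\eta_H+Q(x';\zeta_H)-Q(x;\zeta_H).\label{eq:adv}
\end{align}
The outputs of the epoch are $\eta_g^k=\eta_H$ and $\omega_g^k=\omega_H$.

\section{Assumptions}

\subsection{Policy Parameterization Assumptions}

\begin{assumption}[Score]\label{as:score}
For every $x$, the map $\theta\mapsto S_\theta(x)$ is bounded by $G_1$ and is
$G_2$-Lipschitz on $\Theta$.
\end{assumption}

\begin{assumption}[Fisher Non-degeneracy]\label{as:fisher}
$F(\theta)\succeq\mu I$ on $\Theta$, where $\mu>0$.
\end{assumption}

\begin{assumption}[Transferred Error]\label{as:transfer}
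For all $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$,
\[
e(\theta,\lambda):=\E_{\nu^*}\big(S_\theta^\top\omega^*_{\theta,\lambda}
-A_\lambda^\theta\big)^2\le\eb .
\]
\end{assumption}

\subsection{Neural Network Assumptions}

\begin{assumption}[Critic Error]\label{as:critic}
$\ea:=\sup_{\theta\in\Theta}\max_g\min_{f\in\mathcal F_{R,m}}
\|Q_g^\theta-f\|_\theta^2$ is finite.
\end{assumption}

The class $\mathcal F_{R,m}$ depends on the initialization, and therefore so does
$\ea$. In a bound on an unconditional expectation, $\sqrt{\ea}$ stands for its
mean, or for any deterministic upper bound. Remark \ref{rem:whp} treats its
realized value.

\section{Theoretical Analysis}

We bound in turn the action-value functions, the Lagrangian gap and the
violation.

\subsection{Neural Critic Analysis}\label{sec:critic}

\begin{lemma}[Size of the Action-Value Functions]\label{lem:size}
There is a constant $C$, depending only on $L$ and $\sigma$, such that
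\[
\bar Q:=\sup_{\theta\in\Theta}\max_g\|Q_g^\theta\|_\theta
\le\E\sqrt{\ea}+\frac{C(1+R)}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Fix $x$ and consider the network at initialization. Since
$|\sigma(y)|\le|\sigma(0)|+L_1|y|$, we have
$\E\|v_l\|^2\le2\sigma(0)^2+2L_1^2\,\E\|v_{l-1}\|^2$. Hence $\E\|v_l\|^2=O(1)$
for all $l$. Averaging over the signs gives
$\E\,Q(x;\zeta_0)^2=\E\|v_L\|^2/m=O(1/m)$. Since $\kappa\|b\|=1$,
\eqref{eq:back} gives
\[
\|\nabla_{W_l}Q\|_F\le\frac{L_1}{\sqrt m}\,\|v_{l-1}\|
\prod_{j>l}\frac{L_1\|W_j\|}{\sqrt m}.
\]
The factors are independent, so $\E\|\psi(x)\|^2=O(1/m)$ by \eqref{eq:gauss}.

Every $f\in\mathcal F_{R,m}$ satisfies
$|f|\le Z:=|Q(\cdot\,;\zeta_0)|+R\|\psi\|$. Thus, for each fixed $\theta$ and $g$,
\begin{equation}\label{eq:tri}
\|Q_g^\theta\|_\theta\le\sqrt{\ea}+\|Z\|_\theta .
\end{equation}
The left side is not random, and $\E\|Z\|_\theta^2=O((1+R)^2/m)$ by Fubini's
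theorem. Take expectations, and then the supremum.
\end{proof}

\subsection{NPG Analysis}

\begin{lemma}[Lagrangian Gap]\label{lem:gap}
For all $\theta\in\Theta$ and $\lambda\in[0,2/\delta]$,
\[
\Gamma_\lambda(\theta)\le\sqrt{e(\theta,\lambda)}
+\E_{\nu^*}\big[S_\theta^\top\omega^*_{\theta,\lambda}\big],
\qquad
\|\omega^*_{\theta,\lambda}\|\le\frac{(1+\lambda)\bar Q}{\sqrt\mu}.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega^*_{\theta,\lambda}$. By \eqref{eq:pdl} and $J_c^*\ge0$, we
have $\Gamma_\lambda(\theta)\le\E_{\nu^*}A_\lambda^\theta$. Adding and
subtracting $S_\theta^\top\omega$ and applying Cauchy--Schwarz gives the first
bound.

The function $S_\theta^\top\omega$ is the orthogonal projection of
$A_\lambda^\theta$, for $\|\cdot\|_\theta$, onto the span of the coordinates of
the score. Hence
$\sqrt\mu\,\|\omega\|\le\|S_\theta^\top\omega\|_\theta\le\|A_\lambda^\theta\|_\theta$.
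Finally $\|A_g^\theta\|_\theta\le\|Q_g^\theta\|_\theta\le\bar Q$, because
$A_g^\theta$ is $Q_g^\theta$ minus its conditional mean given $s$.
\end{proof}

\subsection{Global Convergence}\label{sec:global}

\begin{lemma}[From Gap to Violation]\label{lem:slater}
The set $\mathcal V$ of pairs $(J_r^\pi,J_c^\pi)$ of stationary policies is
convex. If $(y_r,y_c)\in\mathcal V$ and $J_r^*-y_r-\frac2\delta y_c\le\epsilon$
with $\epsilon\ge0$, then $-y_c\le\delta\epsilon$.
\end{lemma}

\begin{proof}
Under a mixture $\nu$ of two occupancy measures, $s$ and $s'$ still have the same
law. By uniqueness of stationary laws, $\nu$ is the occupancy measure of the
policy $\nu(a|s)$. This proves convexity.

Suppose $t=-y_c>0$. Mix $(y_r,y_c)$ with the pair of the Slater policy, using the
weights $\frac{\delta}{\delta+t}$ and $\frac{t}{\delta+t}$. The mixture is
feasible, so $J_r^*\ge\frac{\delta}{\delta+t}y_r\ge y_r-t/\delta$. Therefore
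$\epsilon\ge-t/\delta+2t/\delta=t/\delta$.
\end{proof}

\begin{theorem}[Global Convergence]\label{thm:main}
Under Assumptions \ref{as:erg}--\ref{as:critic}, every $\theta\in\Theta$
satisfies
\begin{equation}\label{eq:all}
\max\{J_r^*-J_r(\theta),\,-J_c(\theta)\}\le\sqrt{\eb}
+\frac{3G_1}{\sqrt\mu}\Big(\E\sqrt{\ea}+\frac{C(1+R)}{\sqrt m}\Big).
\end{equation}
In particular, the main theorem of \citet{sbma} holds: with their radius
$R=O(\log T)$ and the parameters \eqref{eq:par}, the iterates of PDNAC-NC make
both
\begin{equation}\label{eq:avg}
\frac1K\,\E\sum_{k=0}^{K-1}\big(J_r^*-J_r(\theta_k)\big)
\qquad\text{and}\qquad
\frac1K\,\E\sum_{k=0}^{K-1}\big(-J_c(\theta_k)\big)
\end{equation}
at most $\tO(\sqrt{\eb}+\sqrt{\ea}+T^{-1/4}+m^{-1/4})$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:gap} gives
$\Gamma_\lambda(\theta)\le\sqrt{\eb}+(1+\lambda)G_1\bar Q/\sqrt\mu$. At
$\lambda=0$ this bounds the reward gap. At $\lambda=2/\delta$, Lemma
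\ref{lem:slater} turns it into
$-J_c(\theta)\le\delta\sqrt{\eb}+(2+\delta)G_1\bar Q/\sqrt\mu$. Lemma
\ref{lem:size} now gives \eqref{eq:all}. Its right side is deterministic, so we
may apply it to each $\theta_k$ and average.
\end{proof}

This completes the proof. The constants in \eqref{eq:all} involve neither the
mixing time nor any eigenvalue of the critic.

\begin{remark}\label{rem:whp}
The first two bounds of Lemma \ref{lem:net}, divided by $\sqrt m$, give
$\sup_xZ(x)=O\big((R+\sqrt{\log(3m/p)})/\sqrt m\big)$ with probability at least
$1-p-4Le^{-m/2}$. On that event, \eqref{eq:tri} yields \eqref{eq:all} with the
realized $\sqrt{\ea}$ and with this width term. Taking $m\asymp T$ also recovers
the $\tO(T^{-1/2})$ rate of \citet{naskar}.
\end{remark}

\subsection{Other Normalizations}

The policy update has no projection and starts from an arbitrary point, so the
natural parameter set is $\Theta=\R^d$. In that case the following argument can
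replace Lemma \ref{lem:size}, whatever the critic is.

\begin{proposition}[Second Proof]\label{prop:second}
Let Assumptions \ref{as:erg}, \ref{as:slater} and
\ref{as:score}--\ref{as:transfer} hold. If $\Theta$ contains the closed ball of
radius $D$ about $\theta$, then
$\Gamma_\lambda(\theta)\le\sqrt{\eb}+(1+\lambda)\exp(-\mu D/G_1)$ for all
$\lambda\in[0,2/\delta]$. In particular, if $\Theta=\R^d$, then every $\theta$
satisfies $J_r^*-J_r(\theta)\le\sqrt{\eb}$ and
$-J_c(\theta)\le\delta\sqrt{\eb}$.
\end{proposition}

\begin{proof}
Let $U=\Gamma_\lambda-\sqrt{\eb}$, so that $U\le1+\lambda$. The NPG direction
equals $-F^{-1}\nabla U$, so the first bound of Lemma \ref{lem:gap} gives
$U\le(G_1/\mu)\|\nabla U\|$.

Assume $U(\theta)>0$ and fix $0<t<\mu/G_1$. Let $\vartheta$ maximize
$U(y)\exp(-t\|y-\theta\|)$ over the ball. Then $U(\vartheta)>0$, and
$U(y)\le U(\vartheta)\exp(t\|y-\vartheta\|)$ on the ball. If $\vartheta$ were an
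interior point, this would force $\|\nabla U(\vartheta)\|\le tU(\vartheta)$, a
contradiction. So $\|\vartheta-\theta\|=D$, and
$U(\theta)\le(1+\lambda)\exp(-tD)$. Let $t\uparrow\mu/G_1$. For the last claim,
let $D\to\infty$, take $\lambda\in\{0,2/\delta\}$ and apply Lemma
\ref{lem:slater}.
\end{proof}

A bound that holds for every policy says nothing about learning. We make three
changes to obtain a statement about the algorithm.
\begin{enumerate}
\item We use the usual neural tangent scale $\kappa=1$.
\item We drop Assumption \ref{as:transfer} and charge the transferred error only
along the run, through
$\bar e=\frac1K\sum_k\E\sqrt{e(\theta_k,\lambda_k)}$. If the assumption does
hold, then $\bar e\le\sqrt{\eb}$.
\item We replace $Q(x;\zeta_H)$ in \eqref{eq:adv} by
$\sum_{\bar a}\pi_{\theta_k}(\bar a|s)\,Q((s,\bar a);\zeta_H)$. With an exact
critic, \eqref{eq:adv} has conditional mean zero given $x$, by the Bellman
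equation, so it does not estimate the advantage. \citet{naskar} already use a
sampled form of this replacement.
\end{enumerate}
We also state three conditions that the argument of \citet{sbma} uses without
listing them among its assumptions. The set $\Theta$ is convex. The potential
$\Phi(\theta)=\E_{\nu^*}\log(\pi^*(a|s)/\pi_\theta(a|s))$ is finite at
$\theta_0$. Finally, for both critics and all $\theta\in\Theta$, the matrix
$B=\E_\theta[\psi(x)(\psi(x)-\psi(x'))^\top]$ satisfies
\begin{equation}\label{eq:eig}
u^\top Bu\ge\mu_\psi\|u\|^2\qquad\text{for all }u\perp\ker B,
\end{equation}
with a constant $\mu_\psi>0$. This is the constant called $\lambda$ in their
critic step size.

\begin{theorem}[Rescaled Critic]\label{thm:ntk}
Make the three changes above and keep the other assumptions. Let $\Theta$ be
convex and $\Phi(\theta_0)<\infty$. Use \eqref{eq:par}, a constant
$c_\gamma\ge\mu_\psi/2$, and
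\[
\gamma_\xi=\frac{8\log T}{\mu_\psi H},\qquad
\gamma_\omega=\frac{2\log T}{\mu H},\qquad R\asymp\log(mT).
\]
Outside an event of probability $O(1/m)$, every initialization satisfying
\eqref{eq:eig} has the following property. Conditionally on it, both quantities
in \eqref{eq:avg} are at most $\bar e+\tO(\sqrt{\ea}+T^{-1/4}+m^{-1/2})$, where
$\tO$ hides problem constants and powers of $\log(mT)$.
\end{theorem}

Appendices \ref{app:mlmc}--\ref{app:cmdp} give the complete proof, which rests on
two observations. First, the step sizes in an inner loop sum to $O(\log T)$, so
the total variance that the loop injects is only $\tO(1/H)$. Each loop therefore
follows its noiseless version even in directions that do not contract. Second,
the actor sees the critic error only through a Dirichlet seminorm, and in that
seminorm the temporal difference fixed point is within $2\sqrt{\ea}$ of the truth.

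\section{Conclusion}

The theorem of \citet{sbma} follows from a second moment estimate for the
network, the performance difference identity and Slater's condition. The proof is
short because the stated error terms already dominate the gap and the violation
of every policy in the class. After the repairs in Theorem \ref{thm:ntk}, the
rate $\tO(T^{-1/4})$ persists and still has a short proof. That theorem retains
the eigenvalue condition \eqref{eq:eig}, and it assumes that the iterates remain
where the Fisher matrix is non-degenerate. We do not remove either limitation.

\appendix

\section{Preliminary Results for MLMC Estimation}\label{app:mlmc}

The appendices prove Theorem \ref{thm:ntk}, so $\kappa=1$ from now on. The letter
$C$ denotes problem constants, and $X\lesssim Y$ means $X\le\tO(Y)$. The
quantities in \eqref{eq:avg} are at most one. In proving the theorem we may
therefore assume that $T$ and $m$ exceed any fixed $\tO(1)$ quantity. In
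particular, $R\le\sqrt m$ and the step sizes are smaller than any given constant.

\begin{lemma}[MLMC]\label{lem:mlmc}
Under $\pi_\theta$, from any starting state,
\[
\|\E\,\ML(f)-\E_\theta f\|^2\lesssim\|f\|_\infty^2/T,\qquad
\E\|\ML(f)\|^2\lesssim\|f\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde f=f-\E_\theta f$. Conditioning on the trajectory up to $z_t$ and
using mixing gives
$|\E\langle\tilde f(z_t),\tilde f(z_{t+i})\rangle|\le C\|f\|_\infty^22^{-i/\tau}$.
Hence $\E\|\bar f_N-\E_\theta f\|^2\le C\|f\|_\infty^2/N$. With
$j_*=\lfloor\log_2T\rfloor$, the levels telescope to
$\E\,\ML(f)=\E\bar f_{2^{j_*}}$, which proves the first bound. For the second,
\[
\E\|\ML(f)\|^2\le2\|f\|_\infty^2
+2\sum_{j=1}^{j_*}2^j\,\E\|\bar f_{2^j}-\bar f_{2^{j-1}}\|^2
\le C\|f\|_\infty^2\log T.\qedhere
\]
\end{proof}

\begin{lemma}[Comparison]\label{lem:cmp}
Let $\mathcal C$ be closed and convex, let $y_0=\bar y_0=0$, and let
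\[
y_{h+1}=\Pi_{\mathcal C}\big(y_h-\gamma\,\ML(f_h)\big),\qquad
\bar y_{h+1}=\bar y_h-\gamma(M\bar y_h-w_h),
\]
where $f_h$ and $w_h$ are determined before step $h$. Suppose that
$\gamma H\lesssim1$ and $\|I-\gamma M\|\le1$. Suppose also that, at every step,
$\bar y_h\in\mathcal C$, $\|\bar y_h\|\lesssim1$,
\[
\E\|f_h\|_\infty^2\lesssim1+\E\|y_h\|^2,\qquad
\E\|\E_\theta f_h-(My_h-w_h)\|^2\le\epsilon .
\]
Then $\E\|y_h-\bar y_h\|^2\lesssim1/H+\epsilon$ for all $h\le H$.
\end{lemma}

\begin{proof}
Put $d_h=\E\|y_h-\bar y_h\|^2$. Write $\ML(f_h)=My_h-w_h+\rho_h+\chi_h$, where
$\rho_h$ is determined before step $h$ and $\chi_h$ has conditional mean zero.
Lemma \ref{lem:mlmc} gives $\E\|\rho_h\|^2\lesssim\epsilon+(1+d_h)/T$ and
$\E\|\chi_h\|^2\lesssim1+d_h$. Since $\bar y_{h+1}\in\mathcal C$,
\[
\|y_{h+1}-\bar y_{h+1}\|\le
\|(I-\gamma M)(y_h-\bar y_h)-\gamma\rho_h-\gamma\chi_h\|.
\]
Square and take expectations. The cross terms with $\chi_h$ vanish, and Young's
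inequality gives
\[
d_{h+1}\le\big(1+\tfrac1H\big)d_h+(1+H)\gamma^2\E\|\rho_h\|^2+\gamma^2\E\|\chi_h\|^2
\le\big(1+\tfrac2H\big)d_h+\tO\Big(\frac\epsilon H+\frac1{H^2}\Big).
\]
Unroll this recursion, using $(1+2/H)^H\le e^2$.
\end{proof}

For the noiseless recursions we use the following fact, obtained by expanding the
square. If $u^\top Mu\ge t\|u\|^2$ and $\gamma\|M\|^2\le t$, then
\begin{equation}\label{eq:contr}
\|(I-\gamma M)u\|\le e^{-\gamma t/2}\|u\| .
\end{equation}

\section{Neural Critic Analysis}

\begin{lemma}[Network Bounds]\label{lem:net}
Let $p\in(0,1)$ and $\ell=\sqrt{\log(3m/p)}$. With probability at least
$1-p-4Le^{-m/2}$, both critics satisfy, for all $x$ and all $\|u\|\le\sqrt m$,
\[
|Q(x;\zeta_0)|\le C\ell,\qquad\|\psi(x)\|\le C,\qquad
|Q(x;\zeta_0+u)-\hat Q_u(x)|\le C\ell\|u\|^2/\sqrt m .
\]
\end{lemma}

\begin{proof}
Let $W_l,v_l,D_l,q_l$ denote values at initialization. By \eqref{eq:gauss}, all
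$\|W_l\|\le C\sqrt m$ except with probability $4Le^{-m/2}$. Fix such weights.
Then $\|v_l\|\le C$ and $\|q_l\|\le C\sqrt m$, so $\|\psi\|\le C$ by
\eqref{eq:back}.

The output $Q(x;\zeta_0)$ and the $Lm$ coordinates of $q_1,\dots,q_L$ all have
the form $\xi(\phi)^\top b$. Here $\xi$ does not depend on $b$, has norm at most
$C$, and is $C\sqrt m$-Lipschitz in the input $\phi$. Hoeffding's inequality
gives $\Pr(|\xi^\top b|>t)\le2\exp(-t^2/(2C^2))$. Take a union bound over a
$1/m$-net of the unit ball with at most $(3m)^n$ points. With probability at
least $1-p$, we get $|Q(x;\zeta_0)|\le C\ell$ and $\|q_l\|_\infty\le C\ell$ for
all inputs.

Let $\Delta$ denote the change from $\zeta_0$ to $\zeta_0+u$. The preactivation
$y_l=W_lv_{l-1}$ changes by
\[
\Delta y_l=W_l\,\Delta v_{l-1}+\Delta W_l\,v_{l-1}+\Delta W_l\,\Delta v_{l-1}.
\]
Induction from $\Delta v_0=0$ gives $\|\Delta y_l\|\le C\|u\|$ and
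$\|\Delta v_l\|\le C\|u\|/\sqrt m$. By Taylor's formula for $\sigma$ and
\eqref{eq:back},
\begin{align*}
q_l^\top\Delta v_l
&=m^{-1/2}q_l^\top D_l\,\Delta y_l
+O\big(m^{-1/2}\|q_l\|_\infty\|\Delta y_l\|^2\big)\\
&=q_{l-1}^\top\Delta v_{l-1}+\langle\nabla_{W_l}Q,\Delta W_l\rangle
+O\big(\ell\|u\|^2/\sqrt m\big).
\end{align*}
Sum over $l$, and note that $q_L^\top\Delta v_L=\Delta Q$.
\end{proof}

Take $p=1/m$, and fix an initialization that satisfies these bounds and
\eqref{eq:eig}. In the next two lemmas we fix $g$, condition on the past at the
start of an epoch, and write $\theta=\theta_k$ and $J=J_g(\theta)$. Define the
Dirichlet seminorm by
\[
|f|_D^2=\E_\theta\big(f(x)-f(x')\big)^2=2\,\E_\theta\big[f(x)(f(x)-f(x'))\big].
\]
The second equality holds by stationarity.

\begin{lemma}[Critic Error]\label{lem:crit}
$\E(\eta_H-J)^2\lesssim1/H$ and
$\E|Q(\cdot\,;\zeta_H)-Q_g^\theta|_D^2\lesssim\ea+1/H+1/m$.
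\end{lemma}

\begin{proof}
\emph{The fixed point.} Put $\varphi_0=Q_g^\theta-\hat Q_0$,
$w=\E_\theta[\psi(x)(\varphi_0(x)-\varphi_0(x'))]$ and $\bar\psi=\E_\theta\psi$.
By the Bellman equation,
\begin{equation}\label{eq:field}
\E_\theta\big[(\hat Q_u(x)-\hat Q_u(x')-g(x)+\eta)\,\psi(x)\big]
=Bu-w+(\eta-J)\bar\psi .
\end{equation}
Let $N$ be the space of $u$ with $\psi(x)^\top u=\psi(x')^\top u$ almost surely.
By stationarity, every $u\in N$ satisfies $Bu=B^\top u=0$ and $u^\top w=0$.
Conversely, $u^\top Bu=\frac12|\psi^\top u|_D^2$ vanishes only on $N$. So
$N=\ker B=\ker B^\top$, and $Bu^*=w$ has a solution $u^*\in N^\perp$. By
\eqref{eq:eig}, $\|u^*\|\le\|w\|/\mu_\psi\le C\ell$.

The error $\varphi=Q_g^\theta-\hat Q_{u^*}$ satisfies
$\E_\theta[\psi(x)(\varphi(x)-\varphi(x'))]=0$. Let $\varphi^\circ$ be the error
of the best approximation in Assumption \ref{as:critic}. Since
$\varphi-\varphi^\circ$ is linear in $\psi$,
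\[
\tfrac12|\varphi|_D^2=\E_\theta\big[\varphi^\circ(x)(\varphi(x)-\varphi(x'))\big]
\le\sqrt{\ea}\,|\varphi|_D .
\]
Hence $|\varphi|_D\le2\sqrt{\ea}$.

\emph{The noiseless recursion.} Write $\gamma=\gamma_\xi$. Define
$\bar\eta_h=J-(1-c_\gamma\gamma)^hJ$, $\bar u_0=0$ and
\[
\bar u_{h+1}-u^*=(I-\gamma B)(\bar u_h-u^*)-\gamma(\bar\eta_h-J)\bar\psi .
\]
The matrix $I-\gamma B$ is the identity on $N$. It preserves $N^\perp$, and by
\eqref{eq:contr} contracts it by the factor
$\varrho=e^{-\gamma\mu_\psi/2}\ge1-c_\gamma\gamma\ge0$. Therefore
\[
\|\bar u_h\|\le2\|u^*\|+\|\bar\psi\|/c_\gamma\le R,\qquad
\|\Pi_{N^\perp}(\bar u_H-u^*)\|\le
\varrho^{H-1}\big(\|u^*\|+\gamma H\|\bar\psi\|\big)\lesssim T^{-4}.
\]

\emph{The noise.} Apply Lemma \ref{lem:cmp} to $\eta_h$, with $M=c_\gamma$,
$w_h=c_\gamma J$ and $\epsilon=0$. It gives
$\E(\eta_h-\bar\eta_h)^2\lesssim1/H$. Since $|\bar\eta_H-J|\le T^{-4}$, the first
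claim follows. Next apply it to $u_h=\zeta_h-\zeta_0$, with $M=B$,
$w_h=w-(\bar\eta_h-J)\bar\psi$ and $\mathcal C$ the ball of radius $R$. By Lemma
\ref{lem:net} and \eqref{eq:field}, $\|f_h\|_\infty\lesssim1+|\eta_h|$ and
\[
\E_\theta f_h-(Bu_h-w_h)=(\eta_h-\bar\eta_h)\bar\psi+\tO(m^{-1/2}).
\]
Thus $\E\|u_H-\bar u_H\|^2\lesssim1/H+1/m$. The seminorm ignores directions in
$N$, so
\[
|Q(\cdot\,;\zeta_H)-Q_g^\theta|_D\le\tO(m^{-1/2})+C\|u_H-\bar u_H\|
+C\|\Pi_{N^\perp}(\bar u_H-u^*)\|+|\varphi|_D .
\]
This proves the second claim.
\end{proof}

\section{NPG Analysis}

\begin{lemma}[NPG Error]\label{lem:npg}
$\E\|\omega_H\|^2\lesssim1$ and
$\E\|\omega_H-F(\theta)^{-1}\nabla J_g(\theta)\|^2\lesssim\ea+1/H+1/m$.
\end{lemma}

\begin{proof}
The score has mean zero given the state, so terms of $\hat A$ that depend only on
$s$ drop out. Thus
\[
w:=\E_\theta[\hat A(z)S_\theta(x)]
=\E_\theta\big[(g(x)+Q(x';\zeta_H))S_\theta(x)\big],\qquad\|w\|\lesssim1 .
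\]
By the Bellman equation, the same expression with $Q_g^\theta$ in place of the
network equals $\nabla J_g(\theta)$. Let $f=Q(\cdot\,;\zeta_H)-Q_g^\theta$, and
let $x_0,x_1,x_2$ be consecutive stationary state--action pairs. Since
$\E_\theta[S_\theta(x_1)\mid x_0]=0$,
\[
\|w-\nabla J_g(\theta)\|
=\big\|\E_\theta[(f(x_2)-f(x_0))S_\theta(x_1)]\big\|\le2G_1|f|_D .
\]
Take $M=F(\theta)$ and $w_h=w$. By \eqref{eq:contr}, the noiseless iterates
satisfy $\|\bar\omega_h\|\lesssim1$ and
$\|\bar\omega_H-F(\theta)^{-1}w\|\lesssim1/T$. Also
$\|f_h\|_\infty\lesssim1+|\eta_H|+\|\omega_h\|$. Lemma \ref{lem:cmp} therefore
applies with $\epsilon=0$, and gives $\E\|\omega_H-\bar\omega_H\|^2\lesssim1/H$.
Combining these bounds with Lemma \ref{lem:crit} proves both claims.
\end{proof}

\section{CMDP Analysis}\label{app:cmdp}

\begin{proof}[Proof of Theorem \ref{thm:ntk}]
Put $\varepsilon=\sqrt{\ea}+T^{-1/4}+m^{-1/2}$. Since $\lambda_k\le2/\delta$,
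Lemma \ref{lem:npg} gives $\E\|\omega^k\|^2\lesssim1$ and
$\E\|\omega^k-\omega^*_{\theta_k,\lambda_k}\|\lesssim\varepsilon$. The score is
Lipschitz on the convex set $\Theta$, so
\[
\alpha\,\E_{\nu^*}[S_{\theta_k}^\top\omega^k]
\le\Phi(\theta_k)-\Phi(\theta_{k+1})+\tfrac12G_2\alpha^2\|\omega^k\|^2 .
\]
The potential $\Phi$ is an average of relative entropies, hence nonnegative.
Summing over $k$ and using the first bound of Lemma \ref{lem:gap}, we get
\[
\frac1K\sum_k\E\,\Gamma_{\lambda_k}(\theta_k)
\le\bar e+\frac{\Phi(\theta_0)}{\alpha K}+\tO(\alpha+\varepsilon)
=\bar e+\tO(\varepsilon).
\]
For any $\lambda\in[0,2/\delta]$, the dual update satisfies
\[
2\beta(\lambda_k-\lambda)\eta_c^k
\le(\lambda_k-\lambda)^2-(\lambda_{k+1}-\lambda)^2+\beta^2(\eta_c^k)^2 .
\]
Summing over $k$ and using the first bound of Lemma \ref{lem:crit}, we get
\[
\frac1K\sum_k\E\big[(\lambda_k-\lambda)J_c(\theta_k)\big]
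\lesssim\frac1{\beta K}+\beta+\frac1{\sqrt H}\lesssim T^{-1/4}.
\]
Since $\Gamma_\lambda=\Gamma_{\lambda_k}+(\lambda_k-\lambda)J_c$, the two
averaged bounds add up to
$\frac1K\sum_k\E\,\Gamma_\lambda(\theta_k)\le\bar e+\tO(\varepsilon)$. At
$\lambda=0$ this is the bound on the reward gap. The point
$\frac1K\sum_k\E(J_r(\theta_k),J_c(\theta_k))$ is the mean of a random point of
the bounded convex set $\mathcal V\subset\R^2$, so it lies in $\mathcal V$.
Taking $\lambda=2/\delta$ and applying Lemma \ref{lem:slater} to this point gives
the bound on the violation.
\end{proof}

\end{document}
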